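# How Far Anchor Divergences Can Outperform Linear Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor divergences adapt similarity on a fixed embedding to a semantic context. We ask how much the best choice of anchors can improve retrieval, measured against the error $\alpha$ of the best linear probe on a finite, class-balanced gallery. Without symmetrization, no anchor distribution has retrieval error below $\alpha$. The symmetrized divergence used in practice can do far better. For two classes in dimension $d$, its error is at least $2\alpha^2/(d+2)$. For $\alpha\le0.49$ and large $d$, we construct galleries that attain this bound up to a constant, at every temperature. Thus a concept that every linear probe predicts with at most 51% accuracy can be retrieved with error $O(1/d)$. If relevant and irrelevant scores must differ by a factor $1+\rho$, with $\rho$ small and the temperature free, the optimal error becomes $\alpha^2(1/d+\rho^2)$, up to a factor $O(\log(1/\alpha))$. With many classes and low temperature, retrieval can be perfect in dimension six while the accuracy of every linear probe tends to zero.

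## 1 Introduction

A contrastive embedding carries many kinds of semantic information at once. Kannan, Park and Veitch [KPV26] select among them by choosing a distribution over *anchors*, which induces a Bregman divergence on the embedding space. They show experimentally that suitable anchors improve retrieval. This paper asks where that improvement must stop.

Consider their chest X-ray experiment. Anchors help on pleural effusion and make almost no difference on fractures. When they fail, the anchors may have been poorly chosen, or the embedding may hold the concept in a form that no anchors can reach. The usual test of an embedding is a linear probe. But anchor divergences are nonlinear and range over an infinite-dimensional family, so it is unclear what a failed probe says about them.

Our main contribution is to answer this question, with matching bounds for binary concepts. The answer turns on an implementation choice in [KPV26]: keys are ranked by the *average* of the two directions of the divergence.

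The reason is a count of nonlinear terms. As a function of the key, the query-to-key divergence has one nonlinear term, which is common to all queries. Subtracting two queries' scores removes it and leaves a linear probe. The symmetrized divergence has $d+1$ nonlinear terms, and removing them can take $d+2$ queries, whose mistakes accumulate. We show that this loss is real.

We proceed in four steps.

1. We show that unsymmetrized anchor retrieval is equivalent to linear probing, up to a factor of three in the error. The lower bound also covers cosine similarity and the Gaussian and latent models of [KPV26].
2. For binary concepts, we prove two lower bounds for the symmetrized divergence. One depends on the dimension or the number of anchors. The other is dimension-free and depends on the gap between relevant and irrelevant scores.
3. We construct galleries that match the first bound up to a constant and the second up to a logarithm.
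4. With many classes, we construct galleries on which symmetrized retrieval is perfect, while linear probes and all the scores in step 1 fail almost completely.

## 2 Anchor Retrieval and Linear Probes

Let $q$ be an anchor distribution on $\mathbb R^d$ whose cumulant generating function $\kappa(\eta)=\log\int e^{\eta^\top\gamma}q(d\gamma)$ is finite everywhere. Fix a temperature $\tau>0$ and write $\mu(\lambda)=\nabla\kappa(\lambda/\tau)$. This is the mean of $q$ after tilting by $e^{\lambda^\top\gamma/\tau}$. The anchor divergence and its symmetrization are

$$
d_q(\lambda\|\lambda')=\kappa(\lambda'/\tau)-\kappa(\lambda/\tau)-\mu(\lambda)^\top(\lambda'-\lambda)/\tau\ \ge 0,
$$

$$
d_{\rm sym}(\lambda,\lambda')=\frac{d_q(\lambda\|\lambda')+d_q(\lambda'\|\lambda)}2=\frac{(\lambda-\lambda')^\top(\mu(\lambda)-\mu(\lambda'))}{2\tau}.\tag{1}
$$

The *softmax* anchor divergence is the case where $q$ is uniform on a finite set.

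**Definition.** A *gallery* is a finitely supported distribution $P$ of labelled images $x=(\lambda,y)$, with $\lambda\in\mathbb S^{d-1}$ and $K$ classes of equal mass. We write $P_c$ for its conditional distribution on class $c$. A *binary* gallery has labels $\pm1$.

A *linear probe* predicts $\arg\max_c(w_c^\top\lambda+b_c)$, breaking ties in a fixed order. The *probe error* $\alpha$ is the least error of a linear probe under $P$.

Queries and keys are drawn independently from $P$, and a key is relevant if it has the query's label. Given a score $D$ and a cutoff $t$, the query $x$ returns the keys $x'$ with $D(\lambda,\lambda')\le t$. Put

$$
\mathrm{TP}_x(t)=K\,P(y'=y,\ D\le t),\qquad \mathrm{FP}_x(t)=K\,P(y'\ne y,\ D\le t).
$$

**Definition.** The *retrieval error* and, for $0<\rho\le1$, the *retrieval error with gap $\rho$* are

$$
\delta(D)=\mathbb E_x\min_{t\in\mathbb R}\big[1-\mathrm{TP}_x(t)+\mathrm{FP}_x(t)\big],
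$$

$$
\delta_\rho(D)=\mathbb E_x\min_{t>0}\big[1-\mathrm{TP}_x(t)+\mathrm{FP}_x((1+\rho)t)\big].
$$

Thus $\delta$ counts missed and wrongly returned keys, relative to the size of a class. Returning nothing has error 1. Each query gets its own best cutoff, which only strengthens a lower bound.

We also use AUPRC, the metric of [KPV26], in its average-precision form. This is the mean, over queries $x$ and relevant keys $x'$, of $\mathrm{TP}_x/(\mathrm{TP}_x+\mathrm{FP}_x)$ at the cutoff $D(\lambda,\lambda')$.

**Definition.** A score is *one-sided* if $D(\lambda,\lambda')=\varphi(\lambda')+\ell_\lambda(\lambda')$ with every $\ell_\lambda$ affine, or if this holds with query and key exchanged.

Both directions of $d_q$ are one-sided. So are cosine distance and the image-text inversion, Gaussian and latent Gaussian scores of [KPV26]. Their latent spherical score becomes one-sided after multiplication by the norm of the projected query, which changes no ranking.

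**Theorem 1 (One-sided retrieval is linear probing).** *On any gallery, every one-sided score satisfies*

$$
\delta(D)\ge\alpha,\qquad \mathrm{AUPRC}\le4\sqrt{1-\alpha}.
$$

*Conversely, some temperature and some distribution on at most $K$ points of $\mathbb R^d$ give $\delta(d_q)\le3\alpha$ and $\delta(d_{\rm sym})\le3\alpha$.*

The proof, in Appendix A, is elementary. It uses one random image from each class as a prototype. Among the scores of [KPV26], only the symmetrized softmax and Gaussian-mixture divergences fall outside this lower bound.

## 3 Limits of Symmetrized Geometries

For binary concepts, linear probes still constrain the symmetrized divergence, though much more weakly.

**Theorem 2 (Lower bounds for every anchor distribution).** *Let a binary gallery have probe error $\alpha>0$. Take any temperature and any $q$ whose support has affine dimension $p$. Then $d_{\rm sym}$ satisfies*

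$$
\text{(a)}\qquad \delta\ge\frac{2\alpha^2}{p+2},\qquad 1-\mathrm{AUPRC}\ge\frac{\alpha^3}{2(p+2)},
$$

$$
\text{(b)}\qquad \delta_\rho\ge\frac{\alpha^2\rho^2}{2112\log(4/\alpha)}\qquad(0<\rho\le1).
$$

Always $p\le d$, and $p\le N-1$ for $N$ anchors. The theorem applies however $q$ was obtained, including by fitting a mixture or by a posterior update.

The proof is in Appendix B. Part (a) cancels the nonlinear terms among $p+2$ accurate queries. Part (b) treats the difference between the two directions of $d_q$ as the payoff of an antisymmetric game. Such a game has value zero, and a small sample from an optimal strategy yields a linear probe.

## 4 Retrieving Concepts Hidden from Linear Probes

The distance between $\alpha$ in Theorem 1 and $\alpha^2/d$ in Theorem 2 might suggest a weak proof. The next result shows that the smaller value is correct.

**Theorem 3 (Matching construction).** *There are absolute constants $C,c>0$ with the following property. Let $0<\varepsilon\le1/4$, $0<\omega\le1$ and $d\ge C\log^2(1/\varepsilon)$, and put*

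$$
\bar\delta=\frac{C\omega^2\log^2(1/\varepsilon)}d,\qquad \rho=\frac{c\,\varepsilon^2}{\log^2(1/\varepsilon)\sqrt d}.
$$

*There is a binary gallery in $\mathbb S^{d-1}$ with probe error at least $\omega(1/2-\varepsilon)$ on which the symmetrized softmax anchor divergence behaves as follows.*

*(i) For some set of at most $Cd/\varepsilon^2$ unit anchors and all sufficiently small $\tau$, both $\delta_\rho$ and $1-\mathrm{AUPRC}$ are at most $\bar\delta$.*

*(ii) For every $\tau>0$, some finite set of unit anchors gives $\delta\le\bar\delta$.*

The proof is in Appendix C. An image contains a vector $a+Au$ and selects an anchor containing $u$, where $A$ is a skew-symmetric matrix. Both $a$ and $u$ consist of a weak label signal and sparse noise. For a suitable $A$, every linear functional is dominated by the noise. In the symmetrized score, however, the terms $u^\top Au'$ and $u'^\top Au$ cancel exactly. Only the labels remain, unless the noise supports of the two images overlap.

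**Corollary 4 (The optimal tradeoff).** *There are absolute constants $d_0,\rho_0,c,C>0$ such that the following holds for $0<\alpha\le0.49$ and $d\ge d_0$. Take infima over anchor distributions and over binary galleries in $\mathbb S^{d-1}$ with probe error at least $\alpha$. At every fixed temperature,*

$$
c\,\frac{\alpha^2}d\le\inf\delta(d_{\rm sym})\le C\,\frac{\alpha^2}d.
$$

*If the infimum is also over temperatures and $0<\rho\le\rho_0$, then*

$$
c\,\alpha^2\Big(\frac1d+\frac{\rho^2}{\log(4/\alpha)}\Big)\le\inf\delta_\rho(d_{\rm sym})\le C\alpha^2\Big(\frac1d+\rho^2\Big).
$$

*Proof.* The lower bounds follow from Theorem 2 and $\delta_\rho\ge\delta$. For the upper bounds, use Theorem 3 with $\varepsilon=0.01$ and $\omega=\alpha/0.49$. For the second display, apply it in dimension $\min\{d,\lfloor c'/\rho^2\rfloor\}$ with $c'$ a small constant, and pad with zeros. ∎

For example, take $\omega=1$ and $\varepsilon=0.01$. Every linear probe has accuracy at most 51%, so every one-sided score has retrieval error at least $0.49$. Yet averaging two such scores, built from $O(d)$ anchors, gives error $O(1/d)$ and AUPRC $1-O(1/d)$. By Theorem 2, both rates are optimal in the dimension and in the number of anchors.

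With many classes, there is no positive lower bound of this kind, even under a large gap.

**Theorem 5 (Perfect retrieval with vanishing probe accuracy).** *For every integer $k\ge2$, there is a gallery in $\mathbb S^5$ with $O(k^4\log k)$ classes on which every linear probe has accuracy at most $8/k$. For a suitable set of unit anchors and all sufficiently small $\tau$, the symmetrized softmax anchor divergence has $\delta_1=0$ and $\mathrm{AUPRC}=1$.*

By Theorem 1, every one-sided score has AUPRC at most $12/\sqrt k$ on this gallery.

The proof is in Appendix D. Images are lines in the plane, and each line is labelled by a random one of $k$ points on it. A linear probe has too few parameters to record these choices. One direction of the divergence tests whether the query's point lies on the key's line, and the other direction tests the reverse. Distinct lines meet at most once, so both tests pass exactly when the labels agree.

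## 5 Discussion and Related Work

**Anchor divergences.** The definitions and the symmetrized score are from [KPV26]. That paper proves that the softmax divergence converges to a population divergence and studies retrieval experimentally. Our results bound the retrieval quality of all these divergences, including the population limits.

**Bregman geometry.** The difference of two Bregman divergences with a common first argument is affine in that argument [BMDG05, BNN10]. Theorem 1 is a quantitative use of this standard fact. Symmetrized bisectors are known to be curved in general [BNN10]. Theorems 2, 3 and 5 measure what that curvature can do for retrieval. I know of no earlier bounds or separations of this kind.

**Learning with similarity functions.** Balcan, Blum and Srebro [BBS08] turn a good similarity into a classifier by sampling landmarks; see also [KJ11, BHS12]. This is the closest earlier idea. Their classifier is linear in the similarities to the landmarks. It is linear in the embedding for bilinear similarities, but in general not for $d_{\rm sym}$.

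**Limits of embeddings.** Weller et al. [WBNL25] bound the relevance patterns that inner-product retrieval can express in a given dimension, optimizing over embeddings. Here the embedding is fixed and the geometry varies.

**Tools.** Theorem 2(a) uses the Carathéodory argument behind Kirchberger's separation theorem. Theorem 2(b) combines minimax over distributions of bounded density, as in the hard-core lemma [Imp95], with sampled strategies [LY94]. The matrix in Theorem 3 comes from Schechtman's Kashin splitting [Sch04]. Theorem 5 uses Elekes's point-line grid and a random-labelling argument of the kind in [DSS12].

**Future directions.** The constructions are worst-case examples. Their anchors are chosen with knowledge of the labels and need not be embeddings of any text. Whether trained encoders show the same effect is an empirical question. On the theoretical side, the logarithm in Corollary 4 remains, as does the optimal dependence on $\varepsilon$ in Theorem 3. We have also not determined how large a gap is achievable at a prescribed temperature.

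## References

- [BBS08] M.-F. Balcan, A. Blum, N. Srebro. A theory of learning with similarity functions. *Machine Learning*, 2008.
- [BHS12] A. Bellet, A. Habrard, M. Sebban. Similarity learning for provably accurate sparse linear classification. *ICML*, 2012.
- [BMDG05] A. Banerjee, S. Merugu, I. Dhillon, J. Ghosh. Clustering with Bregman divergences. *JMLR*, 2005.
- [BNN10] J.-D. Boissonnat, F. Nielsen, R. Nock. Bregman Voronoi diagrams. *Discrete & Computational Geometry*, 2010.
- [DSS12] A. Daniely, S. Sabato, S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. arXiv:1205.6432.
- [Imp95] R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
- [KJ11] P. Kar, P. Jain. Similarity-based learning via data driven embeddings. arXiv:1112.5404.
- [KPV26] A. Kannan, K. Park, V. Veitch. Anchor divergence for semantic geometry in contrastive learning. arXiv:2610.06919.
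- [LY94] R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
- [Sch04] G. Schechtman. Special orthogonal splittings of $L_1^{2k}$. *Israel Journal of Mathematics*, 2004. arXiv:math/0301275.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [WBNL25] O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.

## Appendix A. Proof of Theorem 1

**The lower bounds.** Fix cutoffs $t(x)$ and a number $s\in(0,1]$. Independently for each class $c$, draw a prototype $x_c\sim P_c$ and keep the class with probability $s$. Define a classifier as follows.

- If $D(\lambda,\lambda')=\varphi(\lambda')+\ell_\lambda(\lambda')$, predict the kept class minimizing $D(\lambda_c,\lambda)-t(x_c)$. Say that $c$ *fires* on $x$ if this quantity is at most zero.
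- In the exchanged case, predict the kept class minimizing $D(\lambda,\lambda_c)$. Say that $c$ fires on $x$ if this quantity is at most $t(x)$.

If no class is kept, predict a constant. The term $\varphi$ cancels from all comparisons, and dropped classes can be given very negative biases. So the classifier is a linear probe.

It is correct on $x$ whenever $y$ is the only kept class that fires. If $f_c$ is the probability that $c$ fires on $x$, this event has probability

$$
sf_y\prod_{c\ne y}(1-sf_c)\ge sf_y-s^2\sum_{c\ne y}f_c.
$$

Averaging over $x$ and using the equal class masses gives

$$
1-\alpha\ge s\,\mathbb E_x\big[\mathrm{TP}_x(t(x))-s\,\mathrm{FP}_x(t(x))\big].\tag{2}
$$

Taking $s=1$ proves $\delta\ge\alpha$.

Now take $s=\sqrt{1-\alpha}$ and $u(x)=\max_t[\mathrm{TP}_x(t)-s\,\mathrm{FP}_x(t)]\ge0$. By (2), $\mathbb Eu\le s$. The relevant keys at whose scores $\mathrm{TP}_x\le2u(x)$ have $P_y$-mass at most $2u(x)$. At every other relevant key, $s\,\mathrm{FP}_x\ge\mathrm{TP}_x/2$, so the precision is at most $2s$. Hence $\mathrm{AUPRC}\le2\mathbb Eu+2s\le4s$.

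**The converse.** Take an optimal probe $\hat y$ with scores $h_c(\lambda)=w_c^\top\lambda+b_c$. Perturb its biases to remove ties on the gallery without changing predictions. Give $w_c$ mass proportional to $e^{b_c/\tau}$.

As $\tau\to0$, $\mu(\lambda)\to w_{\hat y(\lambda)}$ exponentially fast in $1/\tau$. For two images with the same prediction, (1) gives $0\le d_q\le2d_{\rm sym}\to0$. For different predictions,

$$
\tau d_q(\lambda\|\lambda')\to h_{\hat y(\lambda')}(\lambda')-h_{\hat y(\lambda)}(\lambda')>0.
$$

So for small $\tau$, under either score, the cutoff 1 returns exactly the keys with the query's prediction. Correctly classified queries then contribute at most

$$
\sum_c\big[P(y=c,\hat y\ne c)+P(y\ne c,\hat y=c)\big]=2\alpha.
$$

The other queries contribute at most $\alpha$ by returning nothing. ∎

## Appendix B. Proof of Theorem 2

We start with two lemmas.

**Lemma 6.** *For every affine $h$ there is a number $b$ with $P_+(h\le b)\ge\alpha$ and $P_-(h\ge b)\ge\alpha$.*

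*Proof.* Take the least $b$ with $P_+(h\le b)\ge\alpha$, so that $P_+(h<b)<\alpha$. The rule predicting $+1$ on $\{h\ge b\}$ has error at least $\alpha$. Hence $P_+(h<b)+P_-(h\ge b)\ge2\alpha$. ∎

**Lemma 7.** *Let $G$ be a subset of the gallery with $P(G)>1-\alpha$. There are at most $p+2$ images $x_i\in G$, including both labels, and weights $c_i>0$ such that*

$$
h(\lambda)=-\sum_ic_iy_i\,d_{\rm sym}(\lambda_i,\lambda)
$$

*is affine.*

*Proof.* Let $\gamma_0+V$ be the affine hull of the support of $q$, and let $\Pi$ be the orthogonal projection onto $V$. The convex hull of $\{y(\Pi\lambda,1):x\in G\}$ contains zero. Otherwise a separating functional would give a probe that is correct on all of $G$.

By Carathéodory's theorem, at most $p+2$ of these vectors have a positive combination equal to zero. Thus $\sum c_iy_i=0$ and $z=\sum c_iy_i\lambda_i\in V^\perp$. By (1),

$$
2\tau h(\lambda)=\sum_ic_iy_i\,\mu(\lambda_i)^\top(\lambda-\lambda_i)+\mu(\lambda)^\top z.
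$$

The last term is constant because $\mu(\lambda)\in\gamma_0+V$. ∎

### B.1 Part (a)

Let $G$ be the set of queries whose error, at their best cutoff, is below $2\alpha/(p+2)$. Each such query mishandles keys of total mass below $\alpha/(p+2)$.

Suppose $P(G)>1-\alpha$. Apply Lemma 7, and let $t_i$ be the best cutoff of $x_i$. The affine function

$$
\sum_ic_iy_i\big(t_i-d_{\rm sym}(\lambda_i,\lambda)\big)
$$

has sign $y$ on every key $(\lambda,y)$ that all the $x_i$ handle correctly. The sign is strict because both labels occur among the $x_i$. The other keys have mass below $\alpha$, which contradicts the definition of $\alpha$. So $P(G)\le1-\alpha$, and $\delta\ge2\alpha^2/(p+2)$.

For AUPRC, let $\iota(x)$ be the probability that a random irrelevant key scores at most as much as an independent relevant key. Since $\mathrm{TP}_x+\mathrm{FP}_x\le2$, we have $1-\mathrm{AUPRC}\ge\mathbb E\iota/2$.

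Suppose $\{\iota<\alpha^2/(p+2)\}$ has mass above $1-\alpha$. Lemma 7 and a union bound give an affine $h$ such that $h(\lambda_+)>h(\lambda_-)$ with probability above $1-\alpha^2$ under $P_+\otimes P_-$. This contradicts Lemma 6. Hence $\mathbb E\iota\ge\alpha^3/(p+2)$. ∎

### B.2 Part (b)

Fix cutoffs $t(x)>0$ attaining $\delta_\rho$. A query $x$ *mishandles* a relevant key with score above $t(x)$, or an irrelevant key with score at most $(1+\rho)t(x)$. Two images *conflict* if either mishandles the other. Two independent images conflict with probability at most $\delta_\rho$.

**An antisymmetric game.** For a pair $s=(x_+,x_-)$ of images with labels $+1$ and $-1$, put

$$
T_s=t(x_+)+t(x_-),\qquad \ell_s(\lambda)=d_q(\lambda_-\|\lambda)-d_q(\lambda_+\|\lambda).
$$

The function $\ell_s$ is affine. Define

$$
H(s,s')=\frac{\ell_s(\lambda'_+)-\ell_s(\lambda'_-)}{2\sqrt{T_sT_{s'}}}=H_1(s,s')-H_0(s,s').
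$$

Here $H_1\ge0$ collects the two divergences between opposite labels, and $H_0\ge0$ collects the two between equal labels.

Call $s,s'$ *compatible* if no member of $s$ conflicts with a member of $s'$. In that case

$$
H_0(s,s')+H_0(s',s)\le\frac{\min(T_s,T_{s'})}{\sqrt{T_sT_{s'}}}\le1,
$$

$$
H_1(s,s')+H_1(s',s)\ge(1+\rho)\frac{\max(T_s,T_{s'})}{\sqrt{T_sT_{s'}}}\ge1+\rho.
$$

So $H(s,s')\ge-1$ and $H(s,s')+H(s',s)\ge\rho$.

For all $s,s'$, let $J(s,s')$ be $\frac12[H(s,s')-H(s',s)]$ clipped to $[-2,2]$. Then $J$ is antisymmetric, and

$$
H(s,s')\ge J(s,s')+\rho/2\qquad\text{for compatible }s,s'.\tag{3}
$$

If $J=-2$, this follows from $H\ge-1$. Otherwise $J$ is at most its unclipped value, and (3) follows from the bound on $H(s,s')+H(s',s)$.

Put $a=\alpha/2$. Let $\mathcal W$ be the compact convex set of distributions on pairs whose marginals are at most $P_+/a$ and $P_-/a$. Extend $J$ bilinearly. By antisymmetry and the minimax theorem, some $w\in\mathcal W$ has $J(w,w')\ge0$ for all $w'\in\mathcal W$.

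**Sampling the strategy.** Let $m=\lfloor32\rho^{-2}\log(3/a^2)\rfloor+1$, and suppose for contradiction that $\delta_\rho\le a^2/(8m)$. Draw $s_1,\dots,s_m$ independently from $w$.

Let $Z$ be the set of images that conflict with a member of some $s_i$. The marginal constraints give $\mathbb EP(Z)\le2m\delta_\rho/a\le a/4$. So with probability at least $1/2$, both $P_+(Z)$ and $P_-(Z)$ are at most $a$.

Put $\Delta(s')=J(w,s')-\frac1m\sum_iJ(s_i,s')$ and $\theta=m\rho/8$. For each $s'$, Hoeffding's lemma gives $\mathbb Ee^{\theta\Delta(s')}\le e^{2\theta^2/m}$. So with probability at least $2/3$,

$$
\int e^{\theta\Delta}\,d(P_+\otimes P_-)\le3e^{m\rho^2/32}.\tag{4}
$$

Fix a sample with both properties.

**The contradiction.** Apply Lemma 6 to $h=\sum_i\ell_{s_i}/\sqrt{T_{s_i}}$ and remove $Z$ from the two resulting sets. We obtain sets $X_\pm$ with $P_\pm(X_\pm)\ge a$, such that $h(\lambda'_+)\le h(\lambda'_-)$ on $X_+\times X_-$.

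Let $w'$ be $P_+\otimes P_-$ conditioned on this product. Then $w'\in\mathcal W$, and its density is at most $a^{-2}$.

Each $s'$ in its support is compatible with every $s_i$ and has $\sum_iH(s_i,s')\le0$. By (3), $\frac1m\sum_iJ(s_i,s')\le-\rho/2$. Therefore $\int\Delta\,dw'\ge\rho/2$. Jensen's inequality and (4) give

$$
e^{m\rho^2/16}\le3a^{-2}e^{m\rho^2/32},
$$

contradicting the choice of $m$. Hence $\delta_\rho>\alpha^2/(32m)$. Finally, $m\le66\rho^{-2}\log(4/\alpha)$. ∎

## Appendix C. Proof of Theorem 3

We use three published results.

- **Kashin splitting** [Sch04, Theorem 1]. There is an absolute $C_0$ such that, for every $n$, some $B\in\{\pm1\}^{n\times n}$ has the following property. For all $h\in\mathbb R^n$, both $z=(\sqrt n h,B^\top h)$ and $z=(\sqrt n h,Bh)$ satisfy $\|z\|_1/(2n)\ge\|h\|_2/C_0$ and $\|z\|_2^2/(2n)\le C_0^2\|h\|_2^2$.
- **The VC inequality** [Ver18, Section 8.3]. For $n$ independent samples from a distribution on $\mathbb R^d$, the expected supremum over halfspaces of the absolute difference between empirical and true mass is $O(\sqrt{d/n})$.
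- **Softmax convergence** [KPV26, Theorem "Softmax anchor divergence converges to a population Bregman divergence"]. Fix $\tau$ and a distribution $q$ on the unit sphere. The softmax divergence of $N$ independent anchors from $q$ converges to $d_q$ almost surely, uniformly over pairs of unit vectors.

**Lemma 8.** *There is $c_0\in(0,1]$ such that, for every even $r$, some skew-symmetric $A\in\{0,\pm1\}^{r\times r}$ has the following property. For every unit $h$, at least $c_0r$ coordinates of $(\sqrt r h,A^\top h)$ have absolute value at least $c_0$.*

*Proof.* Take $n=r/2$ and $A=\begin{pmatrix}0&B\\-B^\top&0\end{pmatrix}$. Apply the splitting to the two halves of $h$. A uniformly random coordinate $X$ of $(\sqrt r h,A^\top h)$ then has $\mathbb E|X|\ge1/(2C_0)$ and $\mathbb EX^2\le C_0^2$. The Paley–Zygmund inequality gives $\Pr(|X|\ge1/(4C_0))\ge1/(16C_0^4)$. ∎

### C.1 The images

Let $r$ be the largest even integer with $7r+4\le d$. We work in $\mathbb R^r\times\mathbb R^{6r}\times\mathbb R^3\times\mathbb R$ and pad with zeros. Set

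$$
k=\lceil4c_0^{-1}\log(4/\varepsilon)\rceil,\qquad \sigma=c_0\varepsilon/8,\qquad \nu=\sigma^2/\sqrt r.
$$

The assumption on $d$, with $C$ large, ensures $k\le c_0r/4$.

To generate an image with label $y$, choose a uniform $k$-subset $S\subset\{2,\dots,r\}$. For each $j\in S$, a fair coin selects one of two vectors $\zeta,\xi\in\mathbb R^r$. The $j$th coordinate of the selected vector receives an independent uniform value in $[-1,1]$. All other coordinates are zero. Put

$$
a=\sigma ye_1+\sqrt r\,\zeta,\qquad u=\frac{\sigma y}{\sqrt r}e_1+\xi,\qquad v=a+Au.
$$

Since $\zeta$ and $\xi$ have disjoint supports and $A$ is skew-symmetric, $u^\top v=\nu$. For two images with $S\cap S'=\emptyset$, we have $u^\top v'=\nu yy'+u^\top Au'$. As $\|u\|_1\le k+1$, it follows that

$$
(u-u')^\top(v-v')=2\nu(1-yy'),\qquad u^\top v'\le\nu+(k+1)^2.\tag{5}
$$

Next draw an independent uniform angle $\phi$ and an independent uniform $o\in\mathbb S^2$. Define a *tag* $z\in\mathbb R^{2r}\otimes\mathbb R^3$ and the embedding by

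$$
z=\sum_{j\in S}e_j\otimes(1,\cos\phi,\sin\phi),\qquad
\lambda=\frac1R\Big(v,\ z,\ \sqrt{R^2-\|v\|^2-2k}\;o,\ 0\Big).
$$

Since $v$ is bounded, we can fix $R$ so large that the square root is always at least $(1-\varepsilon/4)R$. As $\|z\|^2=2k$, the vector $\lambda$ has unit norm. Call its law $Q_y$.

### C.2 Linear probes fail

We claim that the laws of any linear functional under $Q_+$ and $Q_-$ are within $\varepsilon$ in total variation.

First replace the square root by $R$. A nonzero linear functional of $o$ is uniform on a centered interval. Conditionally on $(v,z)$, the replacement therefore changes the law by at most $\varepsilon/4$. Over the two labels, this costs $\varepsilon/2$.

Let $h$ be the part of the functional acting on $v$. If $h=0$, the two laws now agree. Otherwise rescale so that $\|h\|=1$. With $g=(\sqrt r h,A^\top h)$,

$$
h^\top v=yb+g^\top(\zeta,\xi),\qquad b=\sigma\Big(h_1+\frac{(A^\top h)_1}{\sqrt r}\Big),\qquad |b|\le2\sigma.
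$$

Call a coordinate of $g$ *large* if its absolute value is at least $c_0$. Reveal the elements of $S$ and their coins one at a time. Each step picks uniformly among at most $2r$ available coordinates, of which at least $c_0r-2k\ge c_0r/2$ are large. The probability of never picking a large coordinate is at most $(1-c_0/4)^k\le\varepsilon/4$.

If a large coordinate is picked, condition on all randomness except its uniform value. The two laws are then uniform on intervals of equal length at least $2c_0$, shifted by at most $4\sigma$. Their distance is at most $2\sigma/c_0=\varepsilon/4$. This proves the claim.

### C.3 The gallery

Draw $n=\lceil C'd/\varepsilon^2\rceil$ images from each $Q_y$, with $C'$ a large constant. By the VC inequality, with probability at least $3/4$, both empirical measures are within $\varepsilon/2$ of their populations on every halfspace. Every probe then has error at least $1/2-\varepsilon$ on the sample.

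Say that distinct images $i,j$ *collide* if $S_i\cap S_j\ne\emptyset$. This has probability at most $k^2/(r-1)$. So with probability at least $1/2$, at most a fraction $2k^2/(r-1)$ of ordered pairs collide. The angles are almost surely distinct. Fix a sample with all three properties.

Add one *clean* image of each label. These have $\zeta=\xi=0$ and arbitrary $\phi$ and $o$. Their sets $S$ are disjoint $k$-subsets of $\{r+1,\dots,2r\}$. They collide with nothing, and (5) holds for them too.

Spread mass $\omega$ uniformly over the sample and give each clean image mass $(1-\omega)/2$. The probe error is at least $\omega(1/2-\varepsilon)$. Colliding pairs have total mass

$$
\pi\le\frac{2\omega^2k^2}{r-1},
$$

so $2\pi\le\bar\delta$ when $C$ is large.

### C.4 Anchors for part (i)

Put $M=2(k+1)^2$. For a large number $L$, define

$$
\tilde z_i=\sum_{l\in S_i}e_l\otimes(M/k-L,\ L\cos\phi_i,\ L\sin\phi_i).
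$$

Give image $i$ the anchor $\gamma_i=(u_i,\tilde z_i,0,s_i)/R'$. Here $R'$ is a large common constant, and $s_i$ is chosen to make $\gamma_i$ a unit vector. Then

$$
G_{ij}:=RR'\gamma_i^\top\lambda_j=u_i^\top v_j+|S_i\cap S_j|\Big(\frac Mk-L\big(1-\cos(\phi_i-\phi_j)\big)\Big).
$$

We have $G_{jj}=M+\nu$. For distinct noncolliding images, (5) gives $G_{ij}\le M/2+\nu$. Since the sampled angles are distinct, we can choose $L$ so that $G_{ij}\le-1$ for all colliding pairs.

Each image thus scores its own anchor strictly highest, so $\mu(\lambda_j)\to\gamma_j$ as $\tau\to0$. By (1),

$$
RR'\tau\,d_{\rm sym}(\lambda_i,\lambda_j)\to\tfrac12(G_{ii}+G_{jj}-G_{ij}-G_{ji}).
$$

The limit is $0$ for $i=j$. It equals $M+\nu(1-y_iy_j)$ for distinct noncolliding images, and it is at least $M+2\nu$ for colliding images.

In these units, use the cutoff $t=M+\nu/2$ and the gap $\rho'=\nu/(2M)$. Then $(1+\rho')t<M+2\nu$. For small $\tau$, no irrelevant key falls below the inflated cutoff, and only colliding relevant keys are missed. Hence $\delta_{\rho'}\le2\pi$.

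Every noncolliding relevant key has precision 1, so also $1-\mathrm{AUPRC}\le2\pi$. Finally, $\rho'\ge\rho$ when $c$ is small, and there are $2n+2$ anchors. This proves (i).

### C.5 Anchors for part (ii)

Fix any $\tau>0$. Let $X$ be uniform on the ball of radius $1/2$ in $\mathbb R^{6r}$. Let $\mathbb E_i$ denote expectation after tilting by $e^{\eta_i^\top X}$, where $\eta_i=z_i/(R\tau)$. The tags have equal norms, so rotational symmetry gives $\mathbb E_iX=\beta z_i$ for a common $\beta>0$.

The $\eta_i$ are distinct. Hence the exponential polynomials $e^{\eta_i^\top X}$ and $X_le^{\eta_i^\top X}$, over all $i$ and $l$, are linearly independent on the ball. Inverting their Gram matrix gives a bounded function $W(X)\in\mathbb R^r$ with

$$
\mathbb E_iW=u_i,\qquad \mathbb E_i[WX^\top]=u_i(\mathbb E_iX)^\top\qquad\text{for every }i.
$$

In particular, $W$ and $X$ are uncorrelated under every tilt.

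For small $\theta>0$, let $q$ be the law of the unit vector

$$
\Big(\theta W(X),\ X,\ 0,\ \sqrt{1-\theta^2\|W(X)\|^2-\|X\|^2}\Big).
$$

Image $i$ tilts this law by $\exp(\eta_i^\top X+\theta W^\top v_i/(R\tau))$. The first block of $\mu(\lambda_i)$ is therefore $\theta u_i+O(\theta^2)$. The second is $\beta z_i+O(\theta^2)$, because its first-order term is a covariance of $X$ with $W$. The other two blocks contribute nothing to (1).

For distinct noncolliding images, $\|z_i-z_j\|^2=4k$. Together with (5), this gives

$$
2R\tau\,d_{\rm sym}(\lambda_i,\lambda_j)=4k\beta+2\theta\nu(1-y_iy_j)+O(\theta^2).
$$

For small $\theta$, the cutoff $4k\beta+2\theta\nu$ in these units handles every noncolliding pair correctly, including $i=j$, with strict inequalities. By softmax convergence, these finitely many inequalities also hold for some finite sample of anchors from $q$. For that sample, $\delta\le2\pi$. ∎

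## Appendix D. Proof of Theorem 5

**Points and lines.** Let $m=\lceil C_1k\log k\rceil$ for a large absolute constant $C_1$. Put $L=2km$ and $M=kL$. The classes are the points of the grid $\{1,\dots,k\}\times\{1,\dots,M\}$, so $K=kM=O(k^4\log k)$.

Consider the $n=2LM$ lines $Y=sX+t$ with integers $1\le s\le L$ and $-M<t\le M$. Every grid point lies on exactly $L$ of them.

Represent a line by the unit vector $\ell\propto(s,-1,t)$ and a point $(a,b)$ by the unit vector $p\propto(a,b,1)$. The point lies on the line exactly when $p^\top\ell=0$. Embed the line as $\lambda=\ell\ell^\top$. This is a unit vector in the six-dimensional space of symmetric $3\times3$ matrices with the Frobenius inner product.

**Labels.** Independently for each line, choose $a$ uniformly from $\{1,\dots,k\}$ and label the line by the point $(a,sa+t)$, which may fall outside the grid.

Each class receives a binomial number of lines with mean $2m$. By the Chernoff bound, the probability that some class receives fewer than $m$ is at most $Ke^{-m/4}<1/2$.

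A fixed classifier is correct on each line with probability at most $1/k$, independently across lines. It is correct on more than $2n/k$ lines with probability at most $e^{-n/(3k)}$. Here

$$
n/k=4mK/k\ge4C_1K\log k.
$$

A linear probe's predictions on the lines are determined by the signs of at most $nK^2$ linear forms in its $7K$ parameters. The standard face count for hyperplane arrangements bounds the number of sign patterns by

$$
(2nK^2+1)^{7K}=\exp\big(O(K\log(C_1k))\big).
$$

For large $C_1$, a union bound shows that, with probability above $1/2$, no probe is correct on more than $2n/k$ lines.

Fix a labelling with both properties, and keep exactly $m$ lines from each class. On the uniform gallery over these lines, every probe has accuracy at most $(2n/k)/(Km)=8/k$.

**Anchors.** For a kept line $\ell_i$ with label $p_i$, and a small $\theta>0$, take

$$
\gamma_i=\frac{\theta\,\ell_i\ell_i^\top-p_ip_i^\top}{\sqrt{1+\theta^2}}.
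$$

This has unit norm because $p_i^\top\ell_i=0$. Moreover,

$$
\sqrt{1+\theta^2}\,\langle\gamma_i,\lambda_j\rangle=\theta(\ell_i^\top\ell_j)^2-(p_i^\top\ell_j)^2
$$

is maximized over $i$ only at $i=j$. So $\mu(\lambda_j)\to\gamma_j$ as $\tau\to0$, and (1) gives

$$
2\tau\sqrt{1+\theta^2}\;d_{\rm sym}(\lambda_i,\lambda_j)\to2\theta\big(1-(\ell_i^\top\ell_j)^2\big)+(p_i^\top\ell_j)^2+(p_j^\top\ell_i)^2.
$$

If the labels agree, the last two terms vanish and the limit is at most $2\theta$. If the labels differ, those terms cannot both vanish, since two distinct lines would then share two points. Their sum is therefore at least some $b_0>0$ that does not depend on the pair or on $\theta$.

Take $\theta=b_0/8$ and, in these units, the cutoff $3\theta$. For all small $\tau$, every relevant key scores below the cutoff and every irrelevant key scores above twice the cutoff. Hence $\delta_1=0$ and $\mathrm{AUPRC}=1$. ∎
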